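\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\Ls}{\mathcal{L}}
\newcommand{\Ss}{\mathcal{S}}

\title{Structured Output Learning with Abstention:\\
The Excess Risk Bound in One Descent Step}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Structured Output Learning with Abstention (SOLA), a predictor is obtained by
decoding a least-squares estimate. The main theorem of Garcia, Essid, Clavel and
d'Alch\'e-Buc bounds its excess risk by the square root of the excess surrogate
risk. We prove this theorem, with the same constant, by expanding a square. If
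another predictor beats the decoded one by $\varepsilon$, then moving the
estimate along the difference of their embeddings lowers its surrogate risk by a
fixed multiple of $\varepsilon^2$. The argument needs no pointwise regret bound
and invokes neither the Cauchy--Schwarz nor the Jensen inequality. The regression
function enters only as a minimizer of the surrogate risk.
\end{abstract}

\section{Introduction}

When the parts of a structured output are hard to annotate, as are the aspects
and polarities of an opinion, a predictor may do better by leaving some of them
blank. \citet{garcia} formalized this in the SOLA framework, which carries
learning with abstention \citep{cortes} over to graph labelings. Their method
fits a vector-valued regression and then solves a pre-image problem. It is
justified by their Theorem~1, a comparison inequality adapted from
\citet{ciliberto}. The usual proof of such an inequality
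\citep{ciliberto,cabannes,bach} bounds the regret at each input by the distance
from the estimate to the regression function, integrates, and converts the
resulting distance into a difference of surrogate risks.

We bypass this distance and show that \emph{a better predictor yields a better
regressor}. The device we use is not ours. Lowering a squared error by adding a
function correlated with the residual is the basic step of boosting
\citep{friedman} and of multicalibration \citep{hebert}. The closest computation
we know is the lower bound on the post-processing gap in
\citet[Section~3]{blasiok}, and such correlations are tied to the regret of
plug-in decisions by \citet{zhao} and \citet{gopalan}. Our contribution is to
observe that one such step, in a suitable direction, is a complete proof of the
comparison inequality. We have not seen it proved in this way.

Section~\ref{sec:setting} recalls the framework. Section~\ref{sec:main} contains
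the theorem, its proof and a comparison with the shortest earlier proof we know.
Section~\ref{sec:smooth} applies the same step to other surrogates, and
Section~\ref{sec:conclusion} concludes.

\section{Least-squares learning of labelings with abstention}
\label{sec:setting}

Let $(x,y)$ be a random pair in $\X\times\Y$, where $\Y\subset\{0,1\}^d$ is the
set of legal labelings of a graph. A predictor is a pair $(h,r)$ mapping $\X$ to
a nonempty set $\Y^{H,R}\subset\{0,1\}^d\times\{0,1\}^d$. The function $h$
proposes labels and $r$ selects those to be reported. Given feature maps
$\psi_{wa}:\Y\to\R^q$ and $\psi_a:\Y^{H,R}\to\R^p$ and a $q\times p$ matrix $C$,
the risk of $(h,r)$ is
\begin{equation}\label{eq:risk}
\Risk(h,r)=\E\,\langle C\psi_a(h(x),r(x)),\,\psi_{wa}(y)\rangle .
\end{equation}
Throughout, the training sample is fixed, $\E$ is the expectation over $(x,y)$,
and all functions are measurable. We write $\psi$ for the bounded random vector
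$\psi_{wa}(y)$ and often omit the argument $x$.

\subsection{The surrogate risk}

The surrogate risk of $g:\X\to\R^q$ is $\Ls(g)=\E\|\psi-g\|^2$. It is finite
exactly when $g$ is square integrable. For square integrable $g$ and $w$,
expanding the square gives
\begin{equation}\label{eq:square}
\Ls(g+w)=\Ls(g)-2\,\E\langle w,\psi-g\rangle+\E\|w\|^2 .
\end{equation}
For $g=g^*$, where $g^*(x)=\E_{y|x}\psi_{wa}(y)$, the middle term vanishes. Hence
$g^*$ minimizes $\Ls$, which is the property by which \citet{garcia} introduce
it.

\subsection{The pre-image}

A pair $(h,r)$ is \emph{decoded from} $g$ if, for every $x$,
\begin{equation}\label{eq:decode}
(h(x),r(x))\in\argmin_{(y_h,y_r)\in\Y^{H,R}}
\langle C\psi_a(y_h,y_r),\,g(x)\rangle ,
\end{equation}
with any rule for breaking ties. SOLA decodes a kernel ridge estimate $\hat g$.
Conditioning on $x$ in \eqref{eq:risk} gives
$\Risk(h,r)=\E\langle C\psi_a(h,r),g^*\rangle$, so a pair $(h^*,r^*)$ decoded
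from $g^*$ is optimal. \citet{garcia} record these two facts in the statement of
their theorem. The proof below uses neither.

\section{Learning guarantee by a descent step}
\label{sec:main}

\begin{theorem}[\citealp{garcia}, Theorem 1]\label{thm:main}
Let $\hat g:\X\to\R^q$ be any estimate, for instance the kernel ridge estimate.
Let $(h,r)$ be decoded from $\hat g$ and $(h^*,r^*)$ from $g^*$. Then
\[
\Risk(h,r)-\Risk(h^*,r^*)\le 2c_l\sqrt{\Ls(\hat g)-\Ls(g^*)},
\qquad\text{where } c_l=\|C\|\max_{\Y^{H,R}}\|\psi_a\| .
\]
\end{theorem}

\begin{proof}
Let $\varepsilon$ be the left-hand side and let
$v=C\psi_a(h,r)-C\psi_a(h^*,r^*)$. By \eqref{eq:risk}, \eqref{eq:decode} and the
definition of $c_l$, respectively,
\[
\E\langle v,\psi\rangle=\varepsilon,\qquad
\langle v,\hat g\rangle\le 0,\qquad
\|v\|\le 2c_l .
\]
We may assume that $\varepsilon>0$, so that $c_l>0$, and that
$\Ls(\hat g)<\infty$. With $t=\varepsilon/(4c_l^2)$, Eq.~\eqref{eq:square} gives
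\[
\Ls(g^*)\le\Ls(\hat g+tv)\le\Ls(\hat g)-2t\varepsilon+4c_l^2t^2
=\Ls(\hat g)-\frac{\varepsilon^2}{4c_l^2}. \qedhere
\]
\end{proof}

\paragraph{Comparison with the earlier proof.}
The shortest earlier proof we know is a streamlined form of the argument of
\citet{ciliberto}. With the same $v$, it reads
\[
\varepsilon
\overset{(a)}{=}\E\langle v,g^*\rangle
\overset{(b)}{\le}\E\langle v,g^*-\hat g\rangle
\overset{(c)}{\le}2c_l\,\E\|g^*-\hat g\|
\overset{(d)}{\le}2c_l\sqrt{\E\|g^*-\hat g\|^2}
\overset{(e)}{=}2c_l\sqrt{\Ls(\hat g)-\Ls(g^*)} .
\]
Here (a) is conditioning, (b) is the decoding inequality, (c) is
Cauchy--Schwarz, (d) is Jensen, and (e) is the Pythagorean identity, itself a
case of \eqref{eq:square}. Steps (c) and (d) can be merged into Cauchy--Schwarz
in $L^2$. The bound reached after (c) is Lemma~1 of \citet{cabannes}.

Our proof keeps (b), removes (a), (c) and (d), and needs from (e) only that $g^*$
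is a minimizer. In exchange it chooses a step size. Minimizing a quadratic in $t$
is also how Cauchy--Schwarz is proved. The saving comes from doing it directly on
$\Ls$, whose expansion already contains the excess risk as a cross term. Neither
side of the theorem then has to be rewritten, and \eqref{eq:square} is the only
identity needed. The earlier proof is already short, so the gain in length is
modest. The gain in ingredients can be checked: our second inequality,
$\Ls(\hat g+tv)\le\Ls(\hat g)-\varepsilon^2/(4c_l^2)$, holds for any competitor
in place of $(h^*,r^*)$ that wins by $\varepsilon>0$, and involves no conditional
expectation at all.

\section{The descent step for smooth surrogates}
\label{sec:smooth}

This section is not needed for Theorem~\ref{thm:main}. It shows that the proof
survives when \eqref{eq:square} is only an inequality and the surrogate risk may
have no minimizer. Let $F:\R^q\to\R$ be differentiable, not necessarily convex,
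and suppose that for some $\beta>0$ and all $\theta,w\in\R^q$,
\begin{equation}\label{eq:smooth}
F(\theta+w)\le F(\theta)+\langle\nabla F(\theta),w\rangle+\tfrac{\beta}{2}\|w\|^2 .
\end{equation}
For bounded $g$, put $\Ss(g)=\E[F(g)-\langle g,\psi\rangle]$. The choice
$F=\frac12\|\cdot\|^2$ gives $\Ls/2$ up to an additive constant, and
$F(\theta)=\log\sum_{y\in\Y}e^{\langle\theta,\psi_{wa}(y)\rangle}$ gives the loss
of a conditional random field.

\begin{theorem}\label{thm:smooth}
Let $\hat g$ be bounded and let $(h,r)$ be decoded from $\nabla F(\hat g)$. Then,
with the infimum taken over bounded functions,
\[
\Risk(h,r)-\Risk(h^*,r^*)\le 2c_l\sqrt{2\beta\,\bigl(\Ss(\hat g)-\inf\Ss\bigr)} .
\]
\end{theorem}

The proof is in the supplementary material. Bounds of this form are known.
\citet{nowak} and \citet{blondel19} derive them from strong convexity of a dual
potential, and \citet{blondel22} also argue from smoothness. These works bound
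the conditional risks at each input and then integrate, a stage that the descent
step removes here as well.

\section{Conclusion}
\label{sec:conclusion}

The learning guarantee of SOLA says that a regressor which decodes badly can be
improved. Writing down the improvement, $\hat g+tv$, proves the guarantee with
its original constant. The graph structure, the abstention mechanism and the
choice of estimator play no part in the argument.

\appendix
\section{Supplementary material: proof of Theorem~\ref{thm:smooth}}

Define $\varepsilon$ and $v$ as in the proof of Theorem~\ref{thm:main}, and
assume $\varepsilon>0$. Decoding now gives
$\langle v,\nabla F(\hat g)\rangle\le0$, so \eqref{eq:smooth} yields
$F(\hat g+tv)\le F(\hat g)+2\beta c_l^2t^2$ for $t\ge0$. Subtract
$\langle\hat g+tv,\psi\rangle$ and take expectations, which are finite because
$\hat g$ and $v$ are bounded and $F$ is continuous. With
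$t=\varepsilon/(4\beta c_l^2)$,
\[
\inf\Ss\le\Ss(\hat g+tv)\le\Ss(\hat g)-t\varepsilon+2\beta c_l^2t^2
=\Ss(\hat g)-\frac{\varepsilon^2}{8\beta c_l^2},
\]
which is the claim. \qed

\end{document}
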